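\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear,comma]{natbib}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ghi}{\gamma_{\mathrm{high}}}
\newcommand{\glo}{\gamma_{\mathrm{low}}}
\newcommand{\gmo}{\gamma_{\mathrm{moat}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Best Tree on the Sample:\\ Sharp Limits for Merge Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The merge distortion of \citet{ebw} compares a hierarchical clustering of a
sample with the cluster tree of the underlying density. We ask how small the
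distortion can be made when the density is \emph{known}. It cannot in general be
made zero, because a cluster takes its height from one of its own sample points.

We determine the worst-case order of the best achievable distortion over
$\beta$-H\"older densities, logarithmic factors included, for every $\beta>0$
and every dimension $d$. The rate stops improving at smoothness $2$, $4$ or $6$,
depending on $d$. Beyond that point it is $n^{-2/3}$ for $d\le2$, $n^{-3/5}$ for
$d=3$, $n^{-12/23}$ for $d=4$, and $n^{-4/(2d-1)}$ for $d\ge5$. The last lower
bound holds already for known mixtures of two spherical Gaussians.

We then obtain the minimax rate when the density is unknown. It equals the
sup-norm rate of density estimation for all $\beta$ if and only if $d\le4$. From
dimension five on, clustering a sample from a sufficiently smooth density in
merge distortion is polynomially harder than estimating the density.
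\end{abstract}

\section{Introduction}

The connected components of the superlevel sets of a density $f$ form its
\emph{density cluster tree}, the usual statistical target of hierarchical
clustering \citep{hartigan}. \citet{ebw} measure the distance from a clustering
of a sample to this target as follows. Each empirical cluster is given the
height of its lowest point, with heights measured by the true density. Two
points merge at the height of the smallest cluster containing both. The
\emph{merge distortion} is the largest error in these merge heights. As the
distortion is stable under uniform perturbations of the density, it is natural
to expect that finding a good tree is no harder than estimating $f$ in the sup
norm.

This expectation presumes that a good tree on the sample exists. In this paper
we examine that presumption. Suppose that $f$ is handed to us and that we may
choose any hierarchy of the sample whatsoever. How small can the distortion be?
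Two modes of $f$ merge at the level of a saddle, and a tree on the sample can
reproduce this level only if the merged cluster contains an observation of
about that density. The question is therefore geometric: how little probability
can a smooth density place near a branch point of its cluster tree?

We show that three configurations are extremal: two nearby modes at high
density, two nearby modes at low density, and a large cluster bounded by a
narrow valley. They determine the worst-case rate for every smoothness $\beta$
and dimension $d$ (Theorem~\ref{thm:main}). The rate is attained by restricting
the true tree to the sample and deleting each cluster which has no sample point
near its level. We make no Morse assumption, and impose no condition on the
number or shape of the clusters.

For $d\ge5$ the rate is never faster than $n^{-4/(2d-1)}$, whereas the sup-norm
rate approaches $n^{-1/2}$ as $\beta$ grows. The minimax merge distortion for an
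unknown density is the larger of the two rates, and we locate the crossover
exactly (Theorem~\ref{thm:minimax}). The lower bounds persist when the algorithm
chooses the heights of the sample points itself. In particular, they apply to
every method which sweeps a density estimate over a graph on the sample.

\paragraph{Previous work.}
Finite-sample guarantees and lower bounds for separating clusters were given by
\citet{cd} and \citet{cdkl}. \citet{ebw} proved, for Lipschitz densities, that
robust single linkage and a split tree based on \citet{cgos} converge in merge
distortion. The works closest to ours are \citet{kim} and \citet{wlr}. The first
shows that the merge distortion between the trees of two continuous densities,
both taken on the whole space, equals the sup-norm distance between the
densities. The second shows that the optimal rate for placing separated sets in
disjoint clusters is, up to logarithms, the sup-norm rate over H\"older classes.
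For $\beta>1$, its analysis of a graph-based estimator uses further conditions
at the split levels. Neither result bounds the error made in representing the
cluster tree of a general smooth density by heights on the sample, which is the
error we study. Other limitations of the metric are discussed by \citet{ac}.

Our one-dimensional estimates rest on the principle that a nonnegative smooth
function has constrained derivatives where it is small. This goes back to
\citet{glaeser} and \citet{fp}; see also \citet{rs}. The elimination of
nondegenerate variables in Appendix~\ref{apx:count} is likewise a classical
device. The testing argument in Section~\ref{sec:unknown} is modeled on that of
\citet{cd}.

\section{Preliminaries and definitions}

Let $f:\R^d\to[0,\infty)$ be continuous and vanish at infinity. The \emph{merge
height} $m_f(x,y)$ is the supremum, over paths from $x$ to $y$, of the minimum
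of $f$ along the path. This is the level at which $x$ and $y$ merge in the
density cluster tree. The two points lie in one component of $\{f>\lambda\}$ if
and only if $m_f(x,y)>\lambda$. We have $m_f(x,x)=f(x)$ and
$m_f(x,z)\ge\min\{m_f(x,y),m_f(y,z)\}$.

\begin{definition}[Merge distortion; \citealp{ebw}]
A \emph{cluster tree} on a finite set $X\subset\R^d$ is a family $\C$ of
nonempty subsets of $X$, including $X$, any two of which are nested or disjoint.
Given $h:X\to\R$, the height of a cluster $K$ is $h(K)=\min_K h$, and
$m_{\C,h}(x,y)$ is the height of the smallest cluster containing $x$ and $y$.
The \emph{merge distortion} is
\[
  \dis_f(\C,h)=\max_{x,y\in X}|m_{\C,h}(x,y)-m_f(x,y)|.
\]
\end{definition}

\citet{ebw} define convergence using $h=f$. This leads to our main object.

\begin{definition}[Optimal distortion]
$\Delta(f,X)=\min_{\C}\dis_f(\C,f)$, where $\C$ ranges over all cluster trees on
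$X$.
\end{definition}

Other choices of height can gain at most a factor of two, and an optimal tree
for one function is nearly optimal for nearby functions.

\begin{lemma}\label{lem:basic}
For all $\C$ and $h$ we have
$\Delta(f,X)\le\dis_f(\C,f)\le2\dis_f(\C,h)$. If $\C$ attains $\Delta(g,X)$,
then $\dis_f(\C,f)$ and $\dis_f(\C,g)$ are at most
$\Delta(f,X)+4\|f-g\|_\infty$.
\end{lemma}

\begin{proof}
Put $h'(x)=m_{\C,h}(x,x)$. For $x\in K\in\C$ we have $h(K)\le h'(x)\le h(x)$, so
$h'(K)=h(K)$. Also $|h'-f|\le\dis_f(\C,h)$ on $X$. Hence replacing $h$ by $f$
moves each cluster height by at most $\dis_f(\C,h)$, which proves the first
claim. For the second, replacing $g$ by $f$ changes each of $m_g$ and
$m_{\C',g}$ by at most $\|f-g\|_\infty$, for every tree $\C'$. Apply this to
$\C$ and to a tree attaining $\Delta(f,X)$.
\end{proof}

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let
\[
 \|f\|_\beta=\max_{j\le k}\sup_x\|\nabla^jf(x)\|
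  +\sup_{x\ne y}\frac{\|\nabla^kf(x)-\nabla^kf(y)\|}{|x-y|^{\beta-k}}.
\]
Let $\F$ be the class of densities on $\R^d$ which are supported in $[0,1]^d$
and satisfy $\|f\|_\beta\le L$. Our upper bounds hold for every $L$. The lower
bounds require $L\ge L_0(\beta,d)$, which we assume throughout. We write $X_n$
for an i.i.d.\ sample of size $n$ from $f$, and $\mu$ for the measure with
density $f$. Positive constants $c$ and $C$, and those implicit in $\asymp$,
depend only on $\beta,d,L$ and may change from line to line. Finally,
\[
  \beta_j=\min\{\beta,j\}.
\]

\section{The optimal distortion}

Let $\gamma=\max\{\ghi,\glo,\gmo\}$, where
\[
 \ghi=\frac1{\beta_4}+\frac{d-1}{\beta_2},\qquad
 \glo=1+\frac1{\beta_6}+\frac{d-1}{\beta_4},\qquad
 \gmo=1+\frac1{\beta_2}.
\]
The exponent $\gamma$ decreases with $\beta$ up to a value $\bar\beta(d)$, and
is constant afterwards:
\begin{center}
\renewcommand{\arraystretch}{1.25}
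\begin{tabular}{c|ccccc}
 $d$ & $1$ & $2$ & $3$ & $4$ & $\ge5$\\ \hline
 $\gamma$ & $1+1/\beta_2$ & $1+2/\beta_4$ & $\glo$ & $\glo$ &
   $\max\{\glo,\ghi\}$\\
 $\bar\beta(d)$ & $2$ & $4$ & $6$ & $6$ & $4$\\
 $\gamma$ for $\beta\ge\bar\beta(d)$ & $3/2$ & $3/2$ & $5/3$ & $23/12$ &
   $(2d-1)/4$
\end{tabular}
\end{center}
When $\beta>\bar\beta(d)$, the maximum is attained only by $\gmo$ if $d\le2$,
only by $\glo$ if $d\in\{3,4\}$, and only by $\ghi$ if $d\ge5$.

\begin{theorem}[Rate of the best tree]\label{thm:main}
For every $\beta>0$ and $d\ge1$, as $n\to\infty$,
\[
 \Delta_n:=\sup_{f\in\F}\E\,\Delta(f,X_n)\asymp
 \begin{cases}
   (\log n/n)^{1/\gamma}, & \beta\le\bar\beta(d),\\
   n^{-1/\gamma}, & \beta>\bar\beta(d).
 \end{cases}
\]
\end{theorem}

We prove the lower bounds in this section and the upper bounds in the next.

\paragraph{Why knowing the density is not enough.}
If no sample point near two modes lies at the level of their saddle, a tree
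might try to fix the height of the merged cluster by borrowing a point of the
right density from elsewhere. This fails when the modes are surrounded by a
deeper valley.

\begin{definition}[Trap]
A \emph{trap of depth $\delta>0$} for $f$ consists of a bounded open set $W$,
subsets $E_1,E_2\subset W$, and a level $m$, such that
\[
 m_f=m\text{ on }E_1\times E_2,\qquad f\ge m+\delta\text{ on }E_1\cup E_2,
 \qquad f\le m-2\delta\text{ on }\partial W.
\]
Its \emph{gap} is $G=W\cap\{f<m+\delta\}$.
\end{definition}

\begin{lemma}\label{lem:trap}
If $X$ meets $E_1$ and $E_2$ and misses $G$, then $\Delta(f,X)\ge\delta$. If
$\mu(G)\le C/n$ and $\mu(E_1),\mu(E_2)\ge c/n$, then for large $n$ this happens
to $X_n$ with probability bounded away from zero.
\end{lemma}

\begin{proof}
Take $x\in X\cap E_1$ and $y\in X\cap E_2$, and suppose
$\dis_f(\C,f)<\delta$. Let $z$ be a lowest point of the smallest cluster
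containing $x$ and $y$. Then $|f(z)-m|<\delta$. The smallest cluster containing
$x$ and $z$ also has height $f(z)$, so $m_f(x,z)>f(z)-\delta>m-2\delta$. Thus
some path from $x$ to $z$ avoids $\partial W$. It follows that $z\in G$, a
contradiction.

The sample misses $G$ with probability at least $(1-C/n)^n$. Given this, the
observations are independent, and each falls in $E_i$ with probability at least
$c/n$. So with probability bounded below, the first half of the sample meets
$E_1$ and the second half meets $E_2$.
\end{proof}

Traps occur in the most familiar clustering model. Write
$x=(s,y)\in\R\times\R^{d-1}$.

\begin{theorem}[Two Gaussians]\label{thm:gauss}
Let $f$ be the equal mixture of $N(ae_1,I_d)$ and $N(-ae_1,I_d)$, with
$a^2=1+n^{-2/(2d-1)}$. There is $c_d>0$ such that, for large $n$, we have
$\Delta(f,X_n)\ge c_d\,n^{-4/(2d-1)}$ with probability at least $c_d$.
\end{theorem}

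\begin{proof}
Put $\eps=a^2-1$. We have $f(s,y)=f(0)e^{-(s^2+|y|^2)/2}\cosh(as)$ and
$\log\cosh u=u^2/2-u^4/12+O(u^6)$. Hence, locally uniformly as $\eps\to0$,
\[
 \frac{f(\eps^{1/2}s,\eps y)-f(0)}{\eps^2f(0)}\longrightarrow
 \frac{s^2}2-\frac{s^4}{12}-\frac{|y|^2}2 .
\]
The limit has maxima of height $3/4$ at $(\pm\sqrt3,0)$, which merge at height
$0$. It is less than $-2$ on the boundary of $\{|s|<3,\ |y|<3\}$. This cylinder
and small balls around the maxima therefore rescale to a trap for $f$ of depth
$\eps^2f(0)/2$. All three sets have mass of order $\eps^{d-1/2}=1/n$, so
Lemma~\ref{lem:trap} applies.
\end{proof}

\paragraph{Three extremal configurations.}
For small $\eta$ we now construct nonnegative functions $g$ on $Q=[-3,3]^d$,
with H\"older norm bounded independently of $\eta$, which have traps of depth
$c\eta$.

\emph{Two modes at high density} (for $\beta>2$). Let $\ell=\eta^{1/\beta_4}$,
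$\vartheta(s)=-(4s^2-1)^2$, and
\[
  g(s,y)=C+\eta\,\vartheta(s/\ell)-|y|^2,
\]
with $C$ so large that $g\ge1$ on $Q$. If $\beta>4$, this is a polynomial with
bounded coefficients. If $\beta\le4$, we modify $\vartheta$ outside $[-1,1]$ to
be smooth with period $3$. The H\"older norm is then bounded because
$\eta=\ell^\beta$. The modes $(\pm\ell/2,0)$ have height $C$ and merge at
$C-\eta$. On the boundary of $W=\{|s|<\ell,\ |y|<3\eta^{1/2}\}$ we have
$g\le C-9\eta$. Take for $E_1,E_2$ copies of $W$, shrunk by a small constant
factor and centered at the modes. This gives a trap of depth $\eta/2$ in which
$W,E_1,E_2$ have mass of order $\eta^{\ghi}$.

\emph{Two modes at low density.} Here nonnegativity forces higher degrees. Let
$\ell=\eta^{1/\beta_6}$, $r=\eta^{1/\beta_4}$, and
\[
 g(s,y)=\eta\,\theta(s/\ell)+\eta\,\omega(y/r),\qquad
 \theta(s)=(1-s^2)^2(1+3s^2),\quad \omega(y)=(1-|y|^2)^2,
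\]
with $\omega=1$ if $d=1$. If $\beta\le6$, we modify $\theta$ outside $[-1,1]$ to
be smooth and nonnegative with period $3$. If $\beta\le4$, we modify $\omega$
outside the unit ball to be smooth, nonnegative and compactly supported. Each
summand has bounded H\"older norm as before. On $[0,1]$, the function $\theta$
rises from $1$ to $1+\kappa$ at $s=1/3$, where $\kappa=13/243$, and then falls
to $0$. So the modes $(\pm\ell/3,0)$ have height $(2+\kappa)\eta$ and merge at
$2\eta$. On the boundary of $W=\{|s|<\ell,\ |y|<r\}$ we have
$g\le(1+\kappa)\eta$. Choosing $E_1,E_2$ as above gives a trap of depth
$\kappa\eta/2$ in which $W,E_1,E_2$ have mass of order
$\eta\ell r^{d-1}=\eta^{\glo}$.

\emph{A moat} (for $\beta>2$). Let
\[
 g(x)=(4-|x|^2)^2\bigl((1-|x|^2)^2+\eta\bigr),\qquad W=\{|x|<2\}.
\]
Let $E_1,E_2$ be small fixed balls around the origin and around a point with
$|x|^2=5/2$. They merge at $m=\min_{|x|^2\le5/2}g\in[9\eta/4,9\eta]$, and $g=0$
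on $\partial W$. This is a trap of depth $\eta$. Its gap lies within distance
$C\eta^{1/2}$ of the spheres $|x|=1$ and $|x|=2$, and $g<10\eta$ there. So the
gap has mass at most $C\eta^{3/2}=C\eta^{\gmo}$.

We \emph{normalize} such a function $g$ as follows. Multiply it by a smooth
cutoff with values in $[0,1]$, supported in $Q$ and equal to one on $[-2,2]^d$.
Rescale $Q$ onto $[0,1/2]^d$, and multiply by a fixed constant which makes the
integral at most $1/4$. Then add a multiple of a fixed smooth bump in
$(1/2,1)^d$ to obtain a density. The result lies in $\F$ when
$L\ge L_0(\beta,d)$. Traps inside $[-2,2]^d$ survive, with depths and masses
changed by constant factors.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Use the low configuration if $\gamma=\glo$, and otherwise the one whose exponent
is $\gamma$. We obtain $f\in\F$ and a trap of depth $c\eta$ with
$\mu(G)\le C\eta^\gamma$ and $\mu(E_i)\ge c\eta^\gamma$. Taking
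$\eta=n^{-1/\gamma}$ in Lemma~\ref{lem:trap} gives
$\Delta_n\ge cn^{-1/\gamma}$.

If $\beta\le\bar\beta(d)$, the chosen configuration is periodic in $s$. It then
has at least $1/\ell\ge\eta^{-1/6}$ disjoint traps. Take
$\eta=(a\log n/n)^{1/\gamma}$. Each gap is empty with probability at least
$n^{-Ca}$, so for a small constant $a$ the expected number of empty gaps tends
to infinity. The events that two disjoint sets are empty are negatively
correlated. By Chebyshev's inequality, some gap is empty with probability
tending to one.

Condition on which observations fall in the union of the gaps, and on their
positions, and select the first trap with an empty gap. The gaps have total mass
at most $1/4$, so with probability tending to one at least $n/2$ observations
remain. They are independent, with law $\mu$ conditioned on the complement of
the gaps. They miss one of the selected sets $E_1,E_2$ with probability at most
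$2e^{-cn\eta^\gamma}\to0$. Lemma~\ref{lem:trap} gives $\Delta_n\ge c\eta$.
\end{proof}

\section{Convergence of the pruned tree}

We now show that no density is worse than these examples. Fix $f\in\F$ and
$0<\eta\le1$.

\begin{definition}[Pruned tree]
The tree $\C_\eta$ consists of $X$, the singletons, and every nonempty set
$U\cap X$ such that $U$ is a component of $\{f>\lambda\}$ for some $\lambda>0$
and $\min_{U\cap X}f\le\lambda+4\eta$.
\end{definition}

This tree is accurate if there is a sample point near each significant branch
point. For a component $U$ of $\{f>\lambda\}$, write $U_j$ for the component of
$\{f>\lambda-j\eta\}$ which contains it.

\begin{definition}[Fork and collar]
A \emph{fork} at level $\lambda\in\{4\eta,5\eta,\dots\}$ is a component $U$ of
$\{f>\lambda\}$ containing points $x,y$ with $f(x),f(y)\ge\lambda+2\eta$ and
$m_f(x,y)\le\lambda+\eta$. Its \emph{collar} is
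$N(U)=U_3\cap\{f\le\lambda+\eta\}$.
\end{definition}

\begin{lemma}\label{lem:prune}
If $X$ meets $\{f\le\eta\}$ and every collar, then $\dis_f(\C_\eta,f)\le4\eta$.
\end{lemma}

\begin{proof}
Pairs with $x=y$ contribute no error. Let $x\ne y$ and $m=m_f(x,y)$. The
smallest cluster containing both is either $X$, of height at most $\eta$, or a
retained set $U\cap X$ from a level below $m$. Its height is thus at most
$m+4\eta$.

For the lower bound we may assume $m>4\eta$, and it suffices to find any cluster
of height at least $m-4\eta$ containing $x$ and $y$. Let $\lambda$ be the
multiple of $\eta$ with $\lambda<m\le\lambda+\eta$, and let $U$ be the component
of $\{f>\lambda\}$ containing both points. If $U$ is a fork, a sample point in
its collar shows that $U_3\cap X$ is retained. Its height exceeds
$\lambda-3\eta\ge m-4\eta$. If $U$ is not a fork, then
$\min\{f(x),f(y)\}<\lambda+2\eta$, so $U\cap X$ itself is retained.
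\end{proof}

\paragraph{The size of a fork.}
Two length scales govern the geometry. For $0<\eta\le\lambda$, put
\[
 r(\lambda,\eta)=(\eta/\lambda)^{1/\beta_2}\lambda^{1/\beta_4},\qquad
 \ell(\lambda,\eta)=(\eta/\lambda)^{1/\beta_4}\lambda^{1/\beta_6}.
\]
Both are increasing functions of the pair $(\eta/\lambda,\lambda)$, and are
nonincreasing in $\lambda$ for fixed $\eta$. The first bounds the width of a
mode and the second bounds the distance between two modes. The next lemma,
proved in Appendix~\ref{apx:line}, will be applied to restrictions of $f$ to
lines.

\begin{lemma}\label{lem:line}
Let $g:\R\to[0,\infty)$ satisfy $\|g\|_\beta\le L$.
\begin{enumerate}[label=(\alph*)]
\item If $p$ is a local maximum, $g(p)=M$ and $0<\delta\le M$, then
 $g>M-\delta$ within distance $c\,r(M,\delta)$ of $p$. If $\beta>4$, then also
 $|g'''(p)|\le CM^{1/4}$.
\item Let $p,q$ be local maxima and let $v$ lie between them, with
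 $g(v)<g(q)\le g(p)=M$. Then $|p-q|\ge c\,\ell(M,\delta)$, where
 $\delta=M-g(v)$.
\item Let $(a,a+w)$ be a bounded component of $\{g>\lambda\}$ on which $g$ has
 maximum $M$. Let $0<\eta\le\lambda$ and $r=r(\lambda,\eta)$. Then
 $|g-\lambda|<\eta$ within distance $\max\{\tau_1,\tau_2\}$ of $a$, where
 \[
   \tau_1=\frac{c\,r^2}{\max\{w,r\}},\qquad
   \tau_2=c\,(\eta/\lambda)^{1/\beta_1}\,r(M,\lambda).
 \]
\end{enumerate}
\end{lemma}

Let $U$ be a fork at level $\lambda$. We abbreviate $r=r(\lambda,\eta)$,
$\ell=\ell(\lambda,\eta)$ and $N=N(U)$, and put
\[
 M=\max_Uf,\qquad M_1=\max_{U_1}f,\qquad D=\diam U_1.
\]
Choose a point $p\in U$ with $f(p)=M$, the \emph{top} of the fork. One of the
two points in the definition of a fork, say $y$, has
$m_f(p,y)\le\lambda+\eta$. Let $q$ maximize $f$ on the component of
$\{f>\lambda+\eta\}$ containing $y$. Then $p$ and $q$ are local maxima of height
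at least $\lambda+2\eta$, and $m_f(p,q)\le\lambda+\eta$. On the line through
them, Lemma~\ref{lem:line}(b) applies with $\delta\ge M-\lambda-\eta$, so that
$\delta/M\ge\eta/(3\lambda)$. The same argument works with $U_1$ in place of
$U$. Hence
\begin{equation}\label{eq:length}
 |p-q|\ge c(\eta/\lambda)^{1/\beta_4}M^{1/\beta_6}\ge c\ell,
 \qquad
 D\ge c(\eta/\lambda)^{1/\beta_4}M_1^{1/\beta_6}.
\end{equation}
In the same way, the tops of distinct forks at one level are at least
$c\ell\ge c\eta^{1/\beta_4}$ apart. There are at most $L/\eta$ levels, and so
\begin{equation}\label{eq:crude}
 \#\{\text{forks}\}\le C\eta^{-1-d/\beta_4}.
\end{equation}

\paragraph{The mass of a collar.}
A collar may be a very thin shell. By Lemma~\ref{lem:line}(c), however, it can
be thin only at the ends of long chords, and long chords force a large surface.
To make this precise we use the inequality of \citet{lw}, which implies that a
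bounded open set of volume $V$ in $\R^k$ has a projection of volume at least
$V^{1-1/k}$ onto some coordinate hyperplane.

\begin{lemma}\label{lem:slice}
Let $A$ be an affine subspace of dimension $k\ge2$, and let $|\cdot|$ denote
volume in $A$. If $A$ meets $U$, then $A\cap U_1$ contains a $k$-dimensional
ball of radius $cr$ on which $f>\lambda-\eta/2$. Moreover, with
$V=|A\cap U_1|$,
\begin{equation}\label{eq:slice}
 |A\cap N|\ge c\,r^2V^{1-2/k},\qquad
 |A\cap N|\ge c\,(\eta/\lambda)^{1/\beta_1}r(M_1,\lambda)V^{1-1/k}.
\end{equation}
If $A$ meets $U_1$, then $|A\cap N|\ge cr^k$.
\end{lemma}

\begin{proof}
A maximizer of $f$ on $A\cap U$ is a local maximum of $f|_A$, of some height
$M'>\lambda$. Apply Lemma~\ref{lem:line}(a) with $\delta=M'-\lambda+\eta/2$ to
all lines in $A$ through this point. Since $\delta/M'\ge\eta/(2\lambda)$, we
obtain the ball. In particular $V\ge cr^k$.

Choose a direction in $A$ along which $A\cap U_1$ has a projection of volume at
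least $V^{1-1/k}$. Each line over this projection meets $U_1$ in a union of
components of $\{g>\lambda-\eta\}$, where $g$ is the restriction of $f$ to the
line. Lemma~\ref{lem:line}(c), at level $\lambda-\eta$, gives an interval of the
line on which $\lambda-2\eta<f<\lambda$. The interval meets $U_1$, so it lies in
$N$. Integrating $\tau_2$ over the projection proves the second inequality. By
Markov's inequality, at least half of the lines meet $U_1$ in total length at
most $2V^{1/k}$. On these lines $\tau_1\ge cr^2V^{-1/k}$, which proves the
first.

As $k\ge2$ and $V\ge cr^k$, the first inequality gives $|A\cap N|\ge cr^k$. If
$A$ only meets $U_1$, repeat the argument with $U_1,U_2,\lambda-\eta$ in place
of $U,U_1,\lambda$. The intervals then lie in $U_3\cap\{f<\lambda\}\subset N$.
\end{proof}

\begin{lemma}\label{lem:mass}
Every collar has mass at least $c\eta^\gamma$, and so does $\{f\le\eta\}$.
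\end{lemma}

\begin{proof}
We use $f>\lambda/4$ on $N$, and $\eta\le\lambda\le M\le L$.

\emph{Case I: $d=1$.} Lemma~\ref{lem:line}(c), at the left endpoint of $U$,
gives
\begin{equation}\label{eq:d1}
 \mu(N)\ge c\lambda\tau_2
 =c\,\eta^\gamma(\lambda/\eta)^{1+1/\beta_2-1/\beta_1}
   M^{-(1/\beta_2-1/\beta_4)}\ge c\eta^\gamma .
\end{equation}

\emph{Case II: $d=2$.} Lemma~\ref{lem:slice} with $A=\R^2$ gives
\[
 \mu(N)\ge c\lambda r^2=c\,\eta^{2/\beta_2}\lambda^{1+2/\beta_4-2/\beta_2}
 \ge c\eta^{1+2/\beta_4}=c\eta^\gamma.
\]

\emph{Case III: $d\ge3$.} The connected set $U_1$ projects onto an interval of
length $D$ in some direction. Apply Lemma~\ref{lem:slice} to the hyperplanes
perpendicular to this direction:
\begin{equation}\label{eq:d3}
 \mu(N)\ge c\lambda Dr^{d-1}
 =c\,\frac D\ell\,(\eta/\lambda)^{\ghi}\lambda^{\glo}.
\end{equation}
Here $D\ge c\ell$ by \eqref{eq:length}. The remaining factor is monotone in
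$\lambda\in[\eta,L]$, and is at least $c\eta^\gamma$ at both endpoints.

Finally, $\max f\ge1$, so $f>1/2$ on a ball of radius $c$. Apply
Lemma~\ref{lem:line}(c), with $(\eta/2,\eta/4)$ in place of $(\lambda,\eta)$, to
the lines parallel to $e_1$ through this ball. Each contains an interval of
length $c\eta^{1/\beta_2}$ on which $\eta/4<f<\eta$. Therefore
$\mu\{f\le\eta\}\ge c\eta^{\gmo}\ge c\eta^\gamma$.
\end{proof}

Above the smoothness $\bar\beta(d)$, a density cannot have many nearly extremal
forks. This is why the logarithm disappears. The proof is in
Appendix~\ref{apx:count}.

\begin{lemma}\label{lem:count}
If $\beta>\bar\beta(d)$, then for every $t\ge2$ at most $t^C$ forks satisfy
$\mu(N(U))\le t\eta^\gamma$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:prune} and~\ref{lem:mass},
\[
 \Pr\bigl(\Delta(f,X_n)>4\eta\bigr)\le
 \Pr\bigl(\dis_f(\C_\eta,f)>4\eta\bigr)\le
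 e^{-cn\eta^\gamma}+\sum_{\text{forks }U}e^{-n\mu(N(U))}.
\]
By \eqref{eq:crude}, the right side is at most $C\eta^{-C}e^{-cn\eta^\gamma}$.
This is at most $1/n$ when $\eta=(C'\log n/n)^{1/\gamma}$ and $C'$ is large.
Since $\Delta\le L$ and $\gamma>1$, the first bound follows.

Now let $\beta>\bar\beta(d)$ and $n\eta^\gamma\ge1$. Splitting each exponent in
half, Lemmas~\ref{lem:mass} and~\ref{lem:count} give
\[
 \sum_Ue^{-n\mu(N(U))}
 \le e^{-cn\eta^\gamma}\sum_Ue^{-\mu(N(U))/(2\eta^\gamma)}
 \le Ce^{-cn\eta^\gamma}.
\]
Integrating this tail bound over $\eta$ yields
$\E\Delta(f,X_n)\le Cn^{-1/\gamma}$.
\end{proof}

\section{Clustering with an unknown density}\label{sec:unknown}

We return to the statistical problem. Let
\[
 R_n=\inf_{\hat\C}\sup_{f\in\F}\E\dis_f(\hat\C,f),\qquad
 \psi_n=(\log n/n)^{\beta/(2\beta+d)},
\]
where the infimum is over all rules which produce a cluster tree on $X_n$ from
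the data. Recall that $\psi_n$ is the minimax rate for estimating $f$ in the sup
norm.

\begin{theorem}[Minimax merge distortion]\label{thm:minimax}
For every $\beta>0$ and $d\ge1$,
\[
  R_n\asymp\psi_n+\Delta_n .
\]
The same holds if the rule also outputs heights $\hat h$ and incurs the loss
$\dis_f(\hat\C,\hat h)$. In particular $R_n\asymp\psi_n$ unless
\begin{equation}\label{eq:threshold}
 d\ge5\quad\text{and}\quad
 \beta>\min\Bigl\{\frac{4d}{2d-9},\ \frac{2(d-1)}{d-5}\Bigr\},
\end{equation}
where the second fraction is infinite for $d=5$. When \eqref{eq:threshold}
holds, $R_n\asymp\Delta_n$, and $R_n/\psi_n$ grows at least as a positive power
of $n$.
\end{theorem}

The threshold equals $20$ for $d=5$, $8$ for $d=6$ and $4$ for $d=9$, and it
decreases to $2$ as $d\to\infty$. Above it, being told the density does not
improve the worst-case rate at all.

\begin{proof}
\emph{Part I: upper bound.} A kernel estimator $\hat f$, with a suitable
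continuous, compactly supported kernel and bandwidth of order
$(\log n/n)^{1/(2\beta+d)}$, satisfies $\|\hat f-f\|_\infty\le C\psi_n$ with
probability at least $1-1/n$, uniformly over $\F$ (\citealp{gg}; see also
\citealp[Section~3.1]{wlr}). Truncate $\hat f$ to $[0,L]$ and output a tree
attaining $\Delta(\hat f,X_n)$, with $\hat h=\hat f$. Lemma~\ref{lem:basic}
bounds both risks by $\Delta_n+C\psi_n$.

\emph{Part II: lower bound.} By Lemma~\ref{lem:basic} it suffices to treat
$R_n$, and clearly $R_n\ge\Delta_n$. To show that $R_n\ge c\psi_n$, we hide a
cut in a ridge. Let $\chi$ be a smooth radial function with values in $[0,1]$,
equal to one on the unit ball and to zero outside the ball of radius two. Put
$\rho=(a\log n/n)^{1/(2\beta+d)}$, $J=\lfloor1/(6\rho)\rfloor$, and
\[
 g_j(s,y)=1+\rho^\beta\chi(y/\rho)\bigl(1-\chi(s/\rho-6j)\bigr),
 \qquad 1\le j\le J,
\]
omitting the factor $\chi(y/\rho)$ if $d=1$. Normalize these functions as before
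to get $f_j\in\F$. The added bump is the same for each $j$. We keep the original
coordinates and units of height, which affects only constants.

Let $B_i=\{|s/\rho-6i-3|\le1,\ |y|\le\rho\}$ for $0\le i\le J$. Since
$n\rho^d/\log n\to\infty$, with probability tending to one every $B_i$ contains
a sample point. Assume that this is so. Say that a tree \emph{splits at $j$} if
it has disjoint clusters $K_j^-$ and $K_j^+$ containing the sample points of
$\bigcup_{i<j}B_i$ and of $\bigcup_{i\ge j}B_i$, respectively. A tree cannot
split at both $j$ and $k>j$. Indeed, $K_j^+$ and $K_k^-$ would meet in $B_j$,
hence be nested, and the larger would contain the sample points of both $B_0$
and $B_J$.

Under $g_j$, two points of these boxes merge at height $1+\rho^\beta$ if they
are on the same side of the cut, and at height at most $1$ otherwise. Suppose a
tree has distortion less than $\rho^\beta/2$. The smallest cluster containing
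all the points of one side is the smallest containing some pair of them. Its
height therefore exceeds $1+\rho^\beta/2$, and it contains no point of the other
side. So the tree splits at $j$, and thus identifies $j$.

The Kullback--Leibler divergences between the laws of the sample are at most
$Cn\rho^{2\beta+d}=Ca\log n$. By Fano's inequality, any guess of $j$ is wrong
with probability at least $1-(Ca\log n+\log2)/\log J$ for some $j$. For small
$a$ and large $n$ this exceeds $1/2$. Hence $R_n\ge c\rho^\beta\ge c\psi_n$.

\emph{Part III: the threshold.} It remains to decide when $\gamma>2+d/\beta$. We
always have $\gmo<2+d/\beta$. The inequality $\glo>2+d/\beta$ requires $\beta>4$
and $d\ge5$, and then $\ghi>\glo$. So the condition is $\ghi>2+d/\beta$. This
requires $\beta>2$, and then reads
$(d-1)/2+\max\{1/4,1/\beta\}>2+d/\beta$, which is \eqref{eq:threshold}.
\end{proof}

\paragraph{Remarks.}
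Take any graph on $X_n$ and any function $\hat h$ on its vertices, and track the
components of the subgraph induced by $\{\hat h\ge\lambda\}$ as $\lambda$
decreases. The level at which two points join is the minimum of $\hat h$ on
their smallest common component. Theorems~\ref{thm:gauss} and~\ref{thm:minimax},
with Lemma~\ref{lem:basic}, therefore limit the accuracy of these levels. This
covers the split-cluster tree of \citet{ebw}, however the graph and the density
estimate are chosen.

The obstruction disappears if clusters may carry heights which are not those of
their sample points. Indeed, $m_{\hat f}$ estimates $m_f$ at the rate $\psi_n$.
Our results show that this extra freedom improves the rate exactly in the range
\eqref{eq:threshold}. They are worst-case statements, in which the unfavorable
density depends on $n$, and they do not address computational cost.

\appendix

\section{Proofs}

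\subsection{Proof of Lemma~\ref{lem:line}}\label{apx:line}

We use Taylor's theorem at orders $b\le\beta$, noting that $\|g\|_b\le C$.

\begin{proof}[Proof of (a)]
If $\beta\le2$, then $|g(p+s)-M|\le C|s|^\beta$ and
$r(M,\delta)=\delta^{1/\beta}$. Let $\beta>2$, $b=\beta_4$ and $R=M^{1/b}$. Then
\[
 g(p+s)=M+a_2s^2+a_3s^3+O(|s|^b),
\]
where $a_2\le0$, and $a_3=0$ if $b\le3$. The inequalities $g(p\pm R)\ge0$ give
$|a_2|R^2+|a_3|R^3\le CM$. This proves the bound on $g'''(p)$, and shows that
\begin{equation}\label{eq:curv}
 |g''|\le CM/R^2\quad\text{within distance $2R$ of $p$.}
\end{equation}
Hence $g(p+s)\ge M-CM(s/R)^2$ for $|s|\le R$, which gives the claim.
\end{proof}

\begin{proof}[Proof of (b)]
Put $h=|p-q|$. If $\beta\le2$, expansion at $p$ gives $\delta\le Ch^\beta$, as
required. Otherwise let $H$ be the cubic which agrees with $g$ to first order at
$p$ and $q$. With $u=|v-q|/h$,
\[
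 H(v)=g(q)+(M-g(q))(3u^2-2u^3),\qquad H''(q)=6(M-g(q))/h^2 .
\]
Suppose $2<\beta\le4$. Cubic interpolation reproduces the Taylor polynomial of
$g$, so $|(g-H)^{(j)}|\le Ch^{\beta-j}$ between $p$ and $q$ for $j\le2$. From
$H(v)\ge g(q)$ we get $g(q)-g(v)\le Ch^\beta$. From $g''(q)\le0$ we get
$M-g(q)\le Ch^\beta$. Again $\delta\le Ch^\beta$.

Suppose $\beta>4$. Since $3u^2-2u^3\ge u^2$, we have $H(v)-g(v)\ge\delta u^2$.
Hermite's remainder formula states that
$g(v)-H(v)=g^{(4)}(\xi)(v-p)^2(v-q)^2/24$ for some $\xi$ between $p$ and $q$.
Therefore
\begin{equation}\label{eq:hermite}
 g^{(4)}(\xi)\le-24\,\delta/h^4 .
\end{equation}
This step uses only that $g$ is $C^4$ between $p$ and $q$.

Now let $b=\beta_6$, let $\eps$ bound the H\"older seminorm of $g$ of order $b$,
and put $R=(M/\eps)^{1/b}$. For $z\in\{p,q\}$ we have $g''(z)\le0$, so
\[
 0\le g(z+R)+g(z-R)\le2M+g^{(4)}(z)R^4/12+C\eps R^b .
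\]
Thus $g^{(4)}(z)\ge-CM/R^4$ at both points. Between them, $g^{(4)}$ differs from
its linear interpolant by at most $C\eps h^{b-4}$. With \eqref{eq:hermite}, this
gives
\[
 \delta/M\le C\bigl((h/R)^4+(h/R)^b\bigr).
\]
As $\delta\le M$, we conclude that
\begin{equation}\label{eq:refined}
 h\ge cR(\delta/M)^{1/4}=c\,\eps^{-1/b}\,\ell(M,\delta).
\end{equation}
Taking $\eps=C$ proves (b). For later use, note that \eqref{eq:refined} requires
the seminorm bound only within distance $R$ of the segment from $p$ to $q$.
\end{proof}

\begin{proof}[Proof of (c)]
If $\beta\le1$, both lengths are at most $c\eta^{1/\beta}$ and the claim is
immediate. Let $\beta>1$, and let $p$ be a maximizer of $g$ in $(a,a+w)$. Put
$b=\beta_4$, $R=M^{1/b}$ and $\sigma=r(M,\lambda)\le R$.

We first show that $g'$ varies by at most $C\lambda/\sigma$ on
$[a-\sigma,a+\sigma]$. For $\beta\le2$ this is the H\"older condition. For
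$\beta>2$ it suffices to show that $|g''|\le CM/R^2=C\lambda/\sigma^2$ within
distance $R$ of $a$. If $p-a\le R$, this follows from \eqref{eq:curv}. Otherwise
$0\le g\le M$ on $[a,a+R]$. The Taylor polynomial of degree $\lceil b\rceil-1$
at $a$ is then bounded by $CM$ on this interval. Its $j$th coefficient is
therefore $O(M/R^j)$, and the bound follows again.

Now $0\le g(a\pm\sigma)\le\pm\sigma g'(a)+C\lambda$. Hence
$|g'|\le C\lambda/\sigma$ on $[a-\sigma,a+\sigma]$, which proves the claim for
$\tau_2=c\sigma\eta/\lambda$.

For $\tau_1$, put $w'=\max\{w,r\}$. Since $\tau_1\le w'$, it is enough to have
\begin{equation}\label{eq:slope}
 |g'|\le C\eta w'/r^2\quad\text{within distance $w'$ of $a$.}
\end{equation}
If $\beta\le2$, then $g'(p)=0$ gives
$|g'|\le C(w')^{\beta-1}=C(\eta/r)(w'/r)^{\beta-1}$ there, which implies
\eqref{eq:slope}. If $\beta>2$, $M\le2\lambda$ and $w\le R$, then $w'\le R$ and
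$M/R^2\le2\eta/r^2$, so \eqref{eq:slope} follows from \eqref{eq:curv}. In the
remaining cases $w\ge cR$, either directly or by (a) with $\delta=M/2$. As
$2/b\ge1/2$, we then have
\[
 \tau_2\ge c\,\frac\eta\lambda\Bigl(\frac\lambda M\Bigr)^{1/2}\frac{R^2}{w}
 \ge c\,\frac\eta\lambda\,\frac{\lambda^{2/b}}{w}=\frac{cr^2}{w},
\]
and the claim for $\tau_1$ follows from the claim for $\tau_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{apx:count}

We need one more estimate on a line. A low local maximum of a nonnegative
function is nearly a zero of order four, and a nonzero polynomial of degree six
cannot have two such zeros.

\begin{lemma}\label{lem:six}
Let $\beta>6$, and let $g$ be as in Lemma~\ref{lem:line}. If $0$ and $h>0$ are
local maxima of height at most $M$, then
$|g^{(6)}(0)|\le C(Mh^{-6}+h^{\beta_7-6})$.
\end{lemma}

\begin{proof}
Let $b=\beta_7$, let $P$ be the Taylor polynomial of degree six at $0$, and put
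$S=h^b+\max_{[0,h]}|P|$. On $[-h,2h]$, for $j\le6$, we have
$|g^{(j)}-P^{(j)}|\le Ch^{b-j}$ and $|g^{(j)}|\le CSh^{-j}$. For $z\in\{0,h\}$
and $0<\sigma<1$,
\[
 0\le g(z\pm\sigma h)\le M+\tfrac12g''(z)(\sigma h)^2
   \pm\tfrac16g'''(z)(\sigma h)^3+CS\sigma^4 .
\]
Since $g'(z)=0$ and $g''(z)\le0$, it follows that
$h^j|g^{(j)}(z)|\le C(M\sigma^{-3}+S\sigma)$ for $0\le j\le3$. The corresponding
eight values of $P$ determine $P$. By scaling and equivalence of norms,
$S\le C(M\sigma^{-3}+S\sigma+h^b)$. Taking $\sigma$ to be a small constant gives
$S\le C(M+h^b)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Call a fork \emph{light} if $\mu(N)\le t\eta^\gamma$. Write $u\preceq v$, or
$v\succeq u$, if $u\le t^Cv$. As $t\ge2$, this notation absorbs constants. We
must show that the number of light forks is $\preceq1$.

By \eqref{eq:crude} we may assume $\eta\le t^{-C_0}$, where the constant $C_0$
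is chosen last. In each of the finitely many comparisons below, a quantity which
is $\preceq$ a positive power of $\eta$ is then negligible beside one which is
$\succeq1$.

\emph{Case I: $d\le2$.} If $d=1$, the exponents of $\lambda/\eta$ and of $1/M$
in \eqref{eq:d1} are positive. If $d=2$, every line which crosses the segment
$pq$ perpendicularly meets $U$. By Lemma~\ref{lem:line}(c) it meets $N$ in
length at least $c(\eta/\lambda)r(M,\lambda)$. With \eqref{eq:length}, this
gives
\[
 \mu(N)\ge c\,\eta^{3/2}(\lambda/\eta)^{1/4}M^{-(1/4-1/\beta_6)},
\]
and again both exponents are positive. In either dimension, a light fork
therefore has $\lambda\preceq\eta$ and $M\succeq1$. So $\preceq1$ levels occur.
Since $f$ is Lipschitz, $U$ contains a ball of radius
$c(M-\lambda)\ge cM\eta/\lambda\succeq1$. Forks at one level are disjoint
subsets of the unit cube, so the count follows.

\emph{Transverse curvature for $d\ge3$.} Let $U$ be light, $k=d-1$ and
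$e_0=(q-p)/|q-p|$. One of $\ghi,\glo$ is strictly larger than the other, so
\eqref{eq:d3} and \eqref{eq:length} give $D\preceq\ell$ and
\begin{align}
 &\lambda\succeq1,\quad D\preceq\eta^{1/4} &&\text{if }d\ge5,\label{eq:hi}\\
 &\lambda\le M_1\preceq\eta,\quad
   \eta^{1/6}\preceq\ell\preceq|p-q|\le D\preceq\eta^{1/6}
   &&\text{if }d\in\{3,4\}.\label{eq:lo}
\end{align}
The volume of $N$ is at most $4t\eta^\gamma/\lambda\preceq\ell r^k$. As
$|p-q|\ge c\ell$, some hyperplane $A\perp e_0$ between $p$ and $q$ has
$|A\cap N|\preceq r^k$. It meets $U$, and $V=|A\cap U_1|$ satisfies
$V\preceq r^k$. For $d\ge5$ this follows from the first inequality in
\eqref{eq:slice}. For $d\in\{3,4\}$ it follows from the second, because
$(\eta/\lambda)r(M_1,\lambda)\succeq r$ by \eqref{eq:lo}.

Let $e\perp e_0$ be a unit vector. By Fubini's theorem, some line in direction
$e$ through the ball of Lemma~\ref{lem:slice} meets $U_1$ in length
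$\preceq r$. Along a chord of this line, $f$ rises from $\lambda-\eta$ to above
$\lambda-\eta/2$ and falls back. Hence there is $z_e\in U_1$ with
\begin{equation}\label{eq:trans}
 -\partial_e^2f(z_e)\succeq\eta/r^2=\lambda^{1/2}.
\end{equation}

\emph{Case II: $d\ge5$.} By \eqref{eq:hi}, \eqref{eq:trans} and Lipschitz
continuity of the Hessian, $-\partial_e^2f(p)\succeq1$ for every unit vector
$e\perp e_0$. Use coordinates $(s,y)$ centered at $p$, with $s$ along $e_0$.
There is $\rho\succeq1$ such that the eigenvalues of $-\nabla_y^2f$ are
$\succeq1$ for $|s|,|y|\le\rho$. Also $|\nabla_yf(s,0)|\le C|s|$. So for $|s|$
less than some $\rho'\succeq1$, the function $f(s,\cdot)$ has a unique critical
point $y(s)$ in $\{|y|<\rho\}$.

Put $\varphi(s)=f(s,y(s))$. Differentiating the identity $\nabla_yf(s,y(s))=0$
shows that $y(\cdot)$ has H\"older norm $\preceq1$ of order $\beta_5-1$. The
same is then true of $\varphi'(s)=\partial_sf(s,y(s))$. Thus $\varphi^{(4)}$ is
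H\"older continuous, with exponent $\beta_5-4>0$ and constant $\preceq1$.

The curve $s\mapsto(s,y(s))$ passes through $p$ and $q$, and these give local
maxima of $\varphi$ of height at least $\lambda+2\eta$. Between them $\varphi$
descends to at most $m_f(p,q)\le\lambda+\eta$. By \eqref{eq:hermite},
$-\varphi^{(4)}(\xi)\ge24\eta/D^4\succeq1$ for some $|\xi|\le D$. Consequently
$\varphi^{(4)}<0$ on an interval of radius $\succeq1$ about $0$. By Rolle's
theorem, $\varphi'$ has at most three zeros there. So $f$ has at most three
critical points in a ball of radius $\succeq1$ about $p$.

By packing, $\preceq1$ points of the cube are tops of light forks. Moreover,
Lemma~\ref{lem:line}(b) gives $f(p)-\lambda-\eta\le CD^4\preceq\eta$. Each such
point is therefore the top of light forks at $\preceq1$ levels, and the count
follows.

\emph{Case III: $d\in\{3,4\}$.} Here $\beta>6$. We first show that
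\begin{equation}\label{eq:signature}
 \partial_e^4f(p)\succeq1\quad\text{for all unit }e\perp e_0,
 \qquad\qquad |\partial_{e_0}^6f(p)|\succeq1 .
\end{equation}
Let $\sigma^2=4f(z_e)/|\partial_e^2f(z_e)|$. By \eqref{eq:lo} and
\eqref{eq:trans}, $\sigma\preceq\eta^{1/4}$. For some $\xi$ within $\sigma$ of
$z_e$,
\[
 0\le f(z_e+\sigma e)+f(z_e-\sigma e)
   =-2f(z_e)+\partial_e^4f(\xi)\,\sigma^4/12 .
\]
As $f(z_e)>\eta$, we get $\partial_e^4f(\xi)\succeq1$. Since
$|\xi-p|\preceq\eta^{1/6}$, the first claim follows. For the second, take
$\eps=t^{-C}$ so small that the right side of \eqref{eq:refined}, for the line
$pq$, exceeds $D$. This is possible because $D\preceq\ell$. The hypothesis of
\eqref{eq:refined} must then fail, so $|\partial_{e_0}^6f|>\eps$ at some point
within distance $D+(M/\eps)^{1/6}\preceq\eta^{1/6}$ of $p$. H\"older continuity
of $\nabla^6f$ gives the second claim.

By Lemma~\ref{lem:line}(a) and polarization, $\|\nabla^3f\|\preceq\eta^{1/4}$ at
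every local maximum of height $\preceq\eta$. Let $z=p+he$ be such a maximum,
where $h>0$ and $e$ is now an arbitrary unit vector. Expanding $\nabla^3f$ at
$p$ gives
\begin{equation}\label{eq:null}
 \|\nabla^4f(p)[e,\cdot,\cdot,\cdot]\|\preceq\eta^{1/4}/h+h .
\end{equation}
For $z=q$ this says that
$\|\nabla^4f(p)[e_0,\cdot,\cdot,\cdot]\|\preceq\eta^{1/12}$.

Now let $z$ be the top of another light fork at level $\lambda$, so that
$h\ge c\ell\succeq\eta^{1/6}$. Write $e=\alpha e_0+\alpha'e'$ with a unit vector
$e'\perp e_0$. Evaluate the tensor in \eqref{eq:null} at $(e',e',e')$. The first
part of \eqref{eq:signature} and the bound for $e_0$ give
$|\alpha'|\preceq\eta^{1/12}+h$. Thus $e$ is within distance
$\preceq\eta^{1/12}+h$ of $e_0$ or $-e_0$. The second part of
\eqref{eq:signature}, and Lemma~\ref{lem:six} on the line $pz$, now yield
\[
 1\preceq|\partial_{e_0}^6f(p)|
  \preceq\eta^{1/12}+h+\eta h^{-6}+h^{\beta_7-6}.
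\]
The first term on the right is negligible. So either $h\preceq\eta^{1/6}$ or
$h\succeq1$.

Tops at one level are $\succeq\eta^{1/6}$ apart, so the first alternative holds
for $\preceq1$ of them. Hence a ball of radius $\succeq1$ about any top of a
light fork contains $\preceq1$ such tops from the same level. By packing, each
level has $\preceq1$ light forks. By \eqref{eq:lo}, $\preceq1$ levels occur.
This completes the proof.
\end{proof}

\end{document}
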